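# Sampling-Free Influence Maximization in Almost Polynomial Time on Symmetric Networks Without Very Weak Ties, up to a Small Discount

Claude

*Autonomous unpublished manuscript*

**Abstract**—The efficient algorithms that guarantee a ratio near $1-1/\mathrm e$ for influence maximization (IM) under the independent cascade model rely on random samples. Structural scores such as collective influence avoid sampling, but can fail badly on networks with short cycles. We remove the sampling and keep the guarantee, measured against a slightly discounted network. Consider a symmetric network of $N$ users, with any topology, whose nonzero diffusion probabilities are at least $1/\mathrm{polylog}\,N$. For every fixed $\eta>0$, we deterministically select seeds in time $N^{O(\log\log N)}$. Their influence is at least $1-1/\mathrm e$ times the optimum of the network in which all probabilities are multiplied by $1-\eta$. The same method approximates the giant-component threshold of every connected graph of polylogarithmic maximum degree, to any fixed relative error, in time $N^{O(\log\log N)}$. Both results follow from one theorem: an explicit list of edge realizations, independent of the topology, reproduces all connection probabilities up to the discount and a small additive error. The proof represents connectivity by electrical flows and uses their localization. We also show that the dependence of the exponent on $\eta$ is nearly optimal for this method.

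**Index Terms**—Influence maximization, collective influence, percolation threshold, derandomization, electrical flows

## 1 Introduction

Influence maximization (IM) asks for $K$ users whose activation produces the largest expected cascade. Kempe *et al.* [2] showed that greedy selection achieves the ratio $1-1/\mathrm e-\varepsilon$ when influences are estimated by simulation. Later algorithms are much faster [3], [4], [5], [6], but they still use random samples, and their guarantees hold only with high probability.

Wu *et al.* [1] asked whether the structure of the network can replace the samples. Building on Morone and Makse [7], they rank users by *collective influence* (CI), a weighted count of non-backtracking paths of a given length. They then speed up the ranking with an embedding, for which they give no approximation guarantee.

Their derivation assumes a locally tree-like network, and the assumption matters. Take a clique of 20 users beside a large square grid, with all probabilities equal to $0.9$. At every path length, the weighted count ranks each clique user above each grid user. Yet a clique user reaches at most 20 users, while the center of the grid reaches a constant fraction of the network in expectation.

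Is there an efficient deterministic substitute for sampling that works on every topology? We study this question with one relaxation: the seeds are compared with the optimum of a network whose probabilities are slightly lower, say by one percent. This does not make cascades local. In the grid above, a discounted cascade still travels $\Omega(\sqrt N)$ hops.

Our solution has two steps. First, the discount lets us express the flows and potentials that certify connection and disconnection as polynomials of logarithmic degree in the edge states. Second, we choose these certificates to be *electrical* flows and potentials. A localization theorem of Schild, Rao and Srivastava [8] then implies that the coefficients of the polynomials have a small absolute sum. Such polynomials can be averaged over a short explicit list.

We call time $N^{O(\log\log N)}$ *almost polynomial*. Our contributions are as follows.

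1) For symmetric networks with nonzero probabilities at least $1/\mathrm{polylog}\,N$, and any fixed discount, we achieve $1-1/\mathrm e$ times the discounted optimum deterministically in almost polynomial time (Theorem 3). With arbitrary probabilities or directed edges, our time bound is larger.

2) For connected graphs of polylogarithmic maximum degree, we approximate the giant-component threshold to any fixed relative error, deterministically and in almost polynomial time (Corollary 2). This statement involves no discount.

3) We give a matrix formula for collective influence that is accurate on every symmetric network, up to the discount and a small additive error (Theorem 1). We also show that our main theorem on explicit lists fails without the discount (Proposition 1).

Section 2 reviews related work and Section 3 formulates the problem. Section 4 develops the low-degree representation. Section 5 gives the embedding and the algorithms, Section 6 examines their limits, and Section 7 concludes.

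## 2 Background and Related Works

Computing a connection probability exactly is #P-hard [9]. Randomized algorithms now solve IM in almost linear time [5], [6] and approximate two-terminal reliability with relative error in polynomial time [10]. Deterministic evaluation is available on special topologies, such as graphs of bounded pathwidth [11]. Message passing gives upper bounds that are exact on trees [12]. We know of no published deterministic algorithm with a guarantee comparable to Theorem 3, even for general graphs of bounded degree.

For percolation thresholds, the non-backtracking matrix [13] and its higher-order versions [14] give lower bounds. Christoph *et al.* [15] relate the adjacency spectral radius to the appearance of components whose size is comparable to that radius. These results do not approximate the giant-component threshold of an arbitrary sparse graph.

Benjamini, Gurel-Gurevich and Peled [16] asked how much independence preserves the location of a threshold, which is the closest precedent for our discount. Alon and Nussboim [17] studied limited independence on complete graphs. On general graphs, limited independence preserves spectral approximation [18] and connectivity [19] when the sampling rate has a logarithmic margin. Here the margin is an arbitrarily small constant.

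Several ingredients of our proof are borrowed. Combining degree truncation with a bound on Fourier coefficient sums is due to Mansour [20], and it underlies almost polynomial algorithms for counting solutions of DNF formulas [21], [22]. Flows and potentials are the standard span-program witnesses for connectivity [23]. The relation between widely spread conductances and percolation goes back to Ambegaokar, Halperin and Langer [24]. The formula in Section 4 is a stochastic Galerkin approximation in the sense of [25].

## 3 Problem Formulation

A network is a simple graph $G=(V,E)$ with $N\ge3$ users, $m$ edges and probabilities $w\in(0,1]^E$. Let $w_{\min}=\min_e w_e$. The network is *symmetric* if its edges are undirected, with the same probability in both directions.

**Definition 1. (Independent cascade model.)** *The seeds are active initially. Each newly active user makes one independent attempt to activate each inactive neighbor. An attempt across edge $e$ succeeds with probability $w_e$.*

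We use the equivalent live-edge description [2]. Let $P_w$ be the law of independent bits $y_e$ with means $w_e$, and call $e$ *live* if $y_e=1$. A symmetric network needs only one bit per undirected edge, since a cascade tries each edge at most once. Let $R_S(y)$ be the set of users reachable from $S$ over live edges. For a budget $1\le K\le N$, put

$$\sigma_w(S)=\mathbb E_{y\sim P_w}|R_S(y)|,\qquad \mathrm{OPT}(w)=\max_{|S|=K}\sigma_w(S).$$

For a Boolean function $f$, we write $P_w(f)$ for the probability that $f=1$.

**Problem Formulation.** Given $G$, $w$, $K$ and a discount factor $\theta\in(0,1)$, deterministically find $K$ seeds $S$ with $\sigma_w(S)\ge(1-1/\mathrm e)\,\mathrm{OPT}(\theta^2w)$.

Numerical inputs are rational, and running times omit factors polynomial in their bit length. Our exponents are expressed through

$$\xi(n,\theta,\nu)=1+\frac{1}{\ln(1/\theta)}\,\ln\frac{\ln n}{(1-\theta)\nu}.\tag{1}$$

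For fixed $\theta$ and $\nu\ge1/\mathrm{polylog}\,n$, we have $\xi=O(\log\log n)$.

## 4 Collective Influence on Arbitrary Symmetric Networks

We first show that discounting suppresses interactions among many edges (Section 4.1). This yields a formula for collective influence (Section 4.2).

### 4.1 Suppressing High-Order Interactions

Let $Y\sim P_p$ with $p\in[0,1]^E$, and let $E_p=\{e:0<p_e<1\}$. The functions

$$\chi_H(y)=\prod_{e\in H}\frac{y_e-p_e}{\sqrt{p_e(1-p_e)}},\qquad H\subseteq E_p,$$

form an orthonormal basis of $L^2(P_p)$.

**Definition 2. ($\rho$-coupling.)** *Let $\rho\in(0,1)$. A $\rho$-coupling consists of independent pairs $(X_e,Y_e)\in[0,1]\times\{0,1\}$ with $Y\sim P_p$, each satisfying one of the following conditions:*

*(i) $X_e=0$ whenever $Y_e=0$, and $\Pr(X_e>0)\le\rho p_e$;*

*(ii) $X_e=1$ whenever $Y_e=1$, and $p_e\le\rho\Pr(X_e=1)$.*

For a bounded function $a$ of $X$, define

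$$\bar a(Y)=\mathbb E[a(X)\mid Y],\qquad \hat a(H)=\mathbb E[a(X)\chi_H(Y)],\qquad \Phi_da=\sum_{|H|\le d}\hat a(H)\chi_H.$$

The map $\Phi_d$ is linear and fixes constants.

**Lemma 1.** *For a $\rho$-coupling and $|a|\le1$,*

$$\mathbb E\,\Phi_da=\mathbb E\,a,\qquad \mathbb E(\Phi_da)^2\le\mathbb E\,a^2,\qquad \mathbb E(\bar a-\Phi_da)^2\le\rho^{d+1}.$$

**Proof.** The function $\Phi_da$ is the orthogonal projection of $\bar a$ onto polynomials of degree at most $d$. This gives the first two claims.

Fix $e\in E_p$. Let $Z$ be the indicator of $X_e>0$ in case (i), and of $X_e=1$ in case (ii). Then $\psi_e=\mathbb E[\chi_{\{e\}}(Y)\mid X_e]$ has mean zero and depends only on $Z$. If $Z$ is constant, then $\psi_e=0$. Otherwise $\mathbb E\psi_e^2$ is the squared correlation of $Z$ and $Y_e$. One of these bits is always at most the other, and their means $\alpha\le\alpha'$ satisfy $\alpha\le\rho\alpha'$. Hence

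$$\mathbb E\psi_e^2=\frac{\alpha(1-\alpha')}{\alpha'(1-\alpha)}\le\rho.$$

The products $\psi_H=\prod_{e\in H}\psi_e$ are orthogonal, have second moments at most $\rho^{|H|}$, and satisfy $\hat a(H)=\mathbb E[a\psi_H]$. Bessel's inequality gives $\sum_H\rho^{-|H|}\hat a(H)^2\le1$. Therefore $\sum_{|H|>d}\hat a(H)^2\le\rho^{d+1}$. □

### 4.2 Formula of Collective Influence

Fix $\varepsilon\in(0,1)$ and let $\Lambda=N^3/\varepsilon$.

**Definition 3. (Collective influence of order $l$.)** *On a symmetric network,*

$$\mathrm{CI}_l(S;w)=\min_{\phi}\ \mathbb E_{y\sim P_w}\Big[\sum_{v\in V}\phi_v(y)^2+\Lambda\sum_{e=uv\in E}y_e\big(\phi_u(y)-\phi_v(y)\big)^2\Big].\tag{2}$$

*The minimum is over polynomials $\phi_v$ of degree at most $l$, with $\phi_v\equiv1$ for $v\in S$.*

In the basis $\chi_H$, the objective is the quadratic form of the matrix

$$\mathbf M_l=I+\Lambda\sum_{e=uv}(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^{\mathsf T}\otimes T_e .$$

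Here $T_e$ is indexed by subsets of $E_w$ of size at most $l$. Its diagonal entry at $H$ is $1-w_e$ if $e\in H$, and $w_e$ otherwise. Its only other nonzero entries equal $\sqrt{w_e(1-w_e)}$ and join sets that differ exactly in $e$. Thus $\mathrm{CI}_l$ is obtained by solving one explicit linear system.

**Theorem 1.** *Let $l+1\ge\ln(\Lambda m/\varepsilon)/\ln(1/\theta)$. On every symmetric network and for every $S$,*

$$\mathrm{CI}_l(S;w)\ge\sigma_w(S)-\varepsilon,\qquad \mathrm{CI}_l(S;\theta w)\le\sigma_w(S)+\varepsilon.$$

**Proof.** Fix $y$ and a feasible $\phi$, and let $\mathcal E=\sum_{e=uv}y_e(\phi_u-\phi_v)^2$. If $v\in R_S(y)$, the Cauchy–Schwarz inequality along a live path gives $|1-\phi_v|\le\sqrt{N\mathcal E}$. Hence $\phi_v^2\ge1-2\sqrt{N\mathcal E}$. The bracket in (2) is therefore at least

$$|R_S(y)|-2N^{3/2}\sqrt{\mathcal E}+\Lambda\mathcal E\ \ge\ |R_S(y)|-N^3/\Lambda .$$

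This proves the first inequality.

For the second, couple $X\sim P_w$ and $Y\sim P_{\theta w}$ coordinatewise with $Y\le X$. This is a $\theta$-coupling. Let $a_v$ indicate $v\in R_S(X)$, and take $\phi_v=\Phi_la_v$. This choice is feasible, and $\sum_v\mathbb E\phi_v^2\le\sigma_w(S)$. If $e=uv$ and $Y_e=1$, then $\bar a_u=\bar a_v$. Lemma 1, applied to $a_u-a_v$, gives $\mathbb E[Y_e(\phi_u-\phi_v)^2]\le\theta^{l+1}$. The second term of (2) thus contributes at most $\Lambda m\theta^{l+1}\le\varepsilon$. □

For fixed $\theta$ and $\varepsilon$, order $O(\log N)$ suffices, but $\mathbf M_l$ can then have $N^{\Theta(\log N)}$ rows. The next section avoids forming this matrix.

## 5 Embedding Based Influence Maximization Scheme

We represent each user by the sets it reaches in an explicit list of edge realizations, which we call *scenarios*. Section 5.1 proves that this representation is accurate. Sections 5.2 and 5.3 give the algorithms.

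### 5.1 Collective Influence Embedding

#### 5.1.1 Generating the Scenarios

A list $\mathcal Z$ of binary strings is *$\delta$-biased* if every nonempty parity of the bits, written as $\pm1$, has average at most $\delta$ in absolute value over $\mathcal Z$. For strings of length $r$, such a list with $O((r/\delta)^2)$ members can be constructed deterministically in time polynomial in $r/\delta$ [26], [27].

Take strings of length $mL$, and read each as a vector of integers $z_e\in\{0,\dots,2^L-1\}$. For $w\in[0,1]^E$, define

$$y^w_e(z)=\mathbb 1\big[z_e<\lfloor2^Lw_e\rfloor\big],\qquad \widehat P_w(f)=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}f\big(y^w(z)\big).$$

**Definition 4. (Switching network.)** *A switching network is an undirected multigraph with terminals $s\ne t$, in which each link $k$ has a label $e(k)\in E$. Labels may repeat. It computes the function $f$ with $f(y)=1$ exactly when the links with $y_{e(k)}=1$ connect $s$ to $t$. Its size is its number of vertices plus its number of links.*

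The following is our main technical result.

**Theorem 2. (Accuracy of the embedding.)** *There is an absolute constant $C$ with the following property. Let $n\ge\max\{m,3\}$, $\theta\in(0,1)$, $\nu\in(0,1]$ and $L=\lceil2\log_2n\rceil+1$. Let $\mathcal Z$ be $\delta$-biased with $\delta\le n^{-C\xi(n,\theta,\nu)}$. Then every $f$ computed by a switching network of size at most $n$, and every $w\in[\nu,1]^E$, satisfy*

$$\widehat P_w(f)\ge P_{\theta w}(f)-\frac1n,\tag{3}$$

$$\widehat P_{\theta w}(f)\le P_w(f)+\frac1n.\tag{4}$$

#### 5.1.2 Representing Connectivity by Electrical Flows

Fix the switching network and put $\kappa=1/(16n^2)$. Add a *bypass* between $s$ and $t$, with conductance $\kappa$. Discard loops and all components that do not contain the terminals, and orient the links arbitrarily. The index $k$ never refers to the bypass.

For $x\in[0,1]^E$, give link $k$ the conductance

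$$c_k(x)=\kappa^{2(1-x_{e(k)})},$$

and send a unit electrical current from $s$ to $t$. We define the following smooth functions of $x$:

- $i_k$ is the current through link $k$.
- $\varphi_v$ is $\kappa$ times the potential of vertex $v$, with $t$ grounded.
- $j_k=\varphi_u-\varphi_v$ for a link $k$ oriented from $u$ to $v$.
- $h=\varphi_s$ is the current through the bypass, and $g=1-h$.

A unit electrical flow carries at most one unit on each link, and all potentials lie between those of the terminals. Hence $g,h\in[0,1]$ and $|i_k|,|j_k|\le1$.

The currents $i_k$ form an $s$–$t$ flow of value $g$. The signed sum of the $j_k$ along any $s$–$t$ path is $h$. Ohm's law reads $\kappa i_k=c_kj_k$, so

$$x_{e(k)}=0\ \Rightarrow\ |i_k|\le\kappa,\qquad x_{e(k)}=1\ \Rightarrow\ |j_k|\le\kappa.\tag{5}$$

Let $\mathbb 1[x=1]$ and $\mathbb 1[x>0]$ denote coordinatewise indicators. Summing (5) along a path, or across a cut, gives

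$$f(\mathbb 1[x=1])=1\ \Rightarrow\ g\ge1-n\kappa,\qquad f(\mathbb 1[x>0])=0\ \Rightarrow\ h\ge1-n\kappa.\tag{6}$$

We control the derivatives of these functions with the following published result.

**Localization theorem ([8, Theorem 1.5]).** *Consider a weighted graph on at most $n$ vertices, with conductances $c_k$, signed incidence vectors $b_k$ and Laplacian pseudoinverse $\mathcal L^+$. The matrix*

$$\overline\Pi_{kk'}=\sqrt{c_kc_{k'}}\,\big|b_k^{\mathsf T}\mathcal L^+b_{k'}\big|$$

*has spectral norm at most $\Gamma=O(\log^2n)$.*

We take $\Gamma\ge1$. Parallel links are allowed, because splitting a link replaces $\overline\Pi$ by $J\overline\Pi J^{\mathsf T}$ for an isometry $J$. Deleting the row and column of the bypass does not increase the norm.

Write $\partial_H=\prod_{e\in H}\partial/\partial x_e$ and $A=2\ln(1/\kappa)$.

**Lemma 2.** *For each $a\in\{g,h,i_k,j_k\}$, each $r\ge0$ and each $x\in[0,1]^E$,*

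$$\sum_{|H|=r}|\partial_Ha(x)|\le4n\kappa^{-2}(A\Gamma)^r.$$

**Proof.** Delete the coordinate $t$ from all vectors and from the Laplacian, and let $\mathcal G$ be the inverse of the resulting matrix. Then $\varphi_v=\kappa\,\mathbf 1_v^{\mathsf T}\mathcal G\mathbf 1_s$, and $\mathcal G$ may replace $\mathcal L^+$ in the definition of $\overline\Pi$.

The derivative of the Laplacian with respect to $x_e$ is $A\sum_{k:e(k)=e}c_kb_kb_k^{\mathsf T}$, which depends on no other coordinate. So, for $|H|=r\ge1$,

$$\partial_H\mathcal G=(-A)^r\sum_{k_1,\dots,k_r}\mathcal G\,\big(c_{k_1}b_{k_1}b_{k_1}^{\mathsf T}\big)\,\mathcal G\cdots\big(c_{k_r}b_{k_r}b_{k_r}^{\mathsf T}\big)\,\mathcal G .$$

The sum is over sequences of links whose labels list $H$ without repetition. Each sequence occurs for at most one $H$.

Put $\pi_v(k)=\sqrt{c_k}\,|b_k^{\mathsf T}\mathcal G\mathbf 1_v|$. Then $\|\pi_v\|_2^2\le\mathbf 1_v^{\mathsf T}\mathcal G\mathbf 1_v$. The right side is the effective resistance between $v$ and $t$, which is at most $n\kappa^{-2}$ because every conductance is at least $\kappa^2$. Taking absolute values and summing over all sequences gives

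$$\sum_{|H|=r}|\partial_H\varphi_v|\le\kappa A^r\,\pi_v^{\mathsf T}\,\overline\Pi^{\,r-1}\pi_s\le n\kappa^{-1}(A\Gamma)^r.$$

The final bound also holds for $r=0$. It therefore holds for $g$ and $h$, and twice this bound holds for $j_k$. Finally, $i_k=c_kj_k/\kappa$ gives

$$\partial_Hi_k=\frac{c_k}{\kappa}\Big(\partial_Hj_k+A\,\mathbb 1[e(k)\in H]\,\partial_{H\setminus\{e(k)\}}j_k\Big).$$

Summing over $H$ and using $c_k\le1$ completes the proof. □

The next lemma converts bounds on derivatives into bounds on coefficients.

**Lemma 3.** *Consider a $\rho$-coupling in which, for every $e\in E_p$, the law of $X_e$ is at least $\omega$ times Lebesgue measure on $(0,1)$. For smooth $a$, write*

$$\Phi_da=\sum_{H\subseteq E_p,\ |H|\le d}\gamma_H\prod_{e\in H}(y_e-p_e).$$

*Then $|\gamma_H|\le\omega^{-|H|}\,\mathbb E|\partial_Ha(X)|$.*

**Proof.** By definition,

$$\gamma_H=\mathbb E\Big[a(X)\prod_{e\in H}\frac{Y_e-p_e}{p_e(1-p_e)}\Big].$$

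For a smooth function $\psi$ of one variable,

$$\mathbb E\Big[\psi(X_e)\frac{Y_e-p_e}{p_e(1-p_e)}\Big]=\int_0^1\psi'(x)\big[\Pr(X_e>x\mid Y_e=1)-\Pr(X_e>x\mid Y_e=0)\big]dx.$$

The bracket inside the integral lies in $[-1,1]$. Applying this identity in each coordinate of $H$ gives

$$|\gamma_H|\le\mathbb E\int_{[0,1]^H}|\partial_Ha(x_H,X_{E\setminus H})|\,dx_H\le\omega^{-|H|}\,\mathbb E|\partial_Ha(X)|.\qquad\square$$

#### 5.1.3 Performance Analysis of the Embedding

**Proof of Theorem 2.** Put $\rho=\sqrt\theta$ and $\omega=\rho(1-\theta)\nu/4$. Let $d\ge0$ be the least integer with $\rho^{d+1}\le\kappa^2$, so that $d\le2\ln(1/\kappa)/\ln(1/\rho)$.

Let $y(z)$ denote $y^w(z)$ when proving (3), and $y^{\theta w}(z)$ when proving (4). For a uniformly random $z$, the vector $y(z)$ has a product law $P_p$. In each case we will construct a $\rho$-coupling that satisfies the hypothesis of Lemma 3 with this $\omega$.

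*Step 1: the list preserves the required moments.* For a function of $z$, let $\|\cdot\|_*$ be the sum of the absolute values of its coefficients in the parity basis. This norm is submultiplicative. The average of a function over $\mathcal Z$ differs from its uniform average by at most $\delta$ times its norm.

An initial segment of the $L$-bit integers is a disjoint union of at most $L$ subcubes, and the indicator of a subcube has norm 1. So $y_e$, $1-y_e$ and $y_e-p_e$ all have norm at most $2L$. Put $B=2LA\Gamma/\omega\ge2$. For every $a\in\{g,h,i_k,j_k\}$, Lemmas 2 and 3 give

$$\|(\Phi_da)\circ y\|_*\le4n\kappa^{-2}\sum_{r\le d}B^r\le8n\kappa^{-2}B^d=:D.$$

Since $LA\Gamma=O(\log^4n)$,

$$d\ln B=d\ln\frac1\rho+d\ln\frac{8LA\Gamma}{(1-\theta)\nu}=O\big(\xi(n,\theta,\nu)\ln n\big).$$

For large enough $C$, we thus have $\delta\le\kappa^2/(2LD^2)$. The averages over $\mathcal Z$ of

$$\Phi_da,\qquad(\Phi_da)^2,\qquad y_e(\Phi_da)^2,\qquad(1-y_e)(\Phi_da)^2\tag{7}$$

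are then within $\kappa^2$ of their expectations under $P_p$.

*Step 2: proof of (3).* Here $p_e=2^{-L}\lfloor2^Lw_e\rfloor$, so $p_e\ge\nu/2$ whenever $p_e>0$. If $Y_e=0$, set $X_e=0$. If $Y_e=1$, let $X_e$ be 1 with probability $\rho^2$, uniform on $(0,1)$ with probability $\rho-\rho^2$, and 0 otherwise.

This is a $\rho$-coupling of type (i). Since $1-\rho\ge(1-\theta)/2$, the density on $(0,1)$ is $\rho(1-\rho)p_e\ge\omega$ for $e\in E_p$. Also, $\mathbb 1[X=1]$ has law $P_{\theta p}$.

Let $Q=\Phi_dg$ and $Q_k=\Phi_di_k$. Flow conservation is linear, so for *every* $y$ the numbers $Q_k(y)$ form a flow of value $Q(y)$. If $f(y)=0$, some $s$–$t$ cut has no live link, and therefore

$$|Q(y)|\le\sum_k(1-y_{e(k)})|Q_k(y)|.$$

Since $2Q-Q^2\le1$, it follows that for all $y$,

$$f\ \ge\ 2Q-Q^2-2\sum_k(1-y_{e(k)})|Q_k|.\tag{8}$$

By (5), $|\bar i_k|\le\kappa$ on the event $Y_{e(k)}=0$. Lemma 1 and the triangle inequality in $L^2$ give

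$$\mathbb E\big[(1-Y_{e(k)})Q_k^2\big]\le4\kappa^2.$$

By Step 1, the corresponding average over $\mathcal Z$ is at most $5\kappa^2$. By Cauchy–Schwarz, the average of $(1-y_{e(k)})|Q_k|$ is at most $3\kappa$.

Now average (8) over $\mathcal Z$. Step 1, Lemma 1 and (6) give

$$\widehat P_w(f)\ge2\,\mathbb Eg-\mathbb Eg^2-3\kappa^2-6n\kappa\ge\mathbb Eg-7n\kappa\ge P_{\theta p}(f)-8n\kappa .$$

Finally, $8n\kappa=1/(2n)$ and $|P_{\theta p}(f)-P_{\theta w}(f)|\le m2^{-L}\le1/(2n)$. This proves (3).

*Step 3: proof of (4).* Now $p_e\le\rho^2w_e$. Let $X_e$ be 1 with probability $\rho w_e$, uniform on $(0,1)$ with probability $(1-\rho)w_e$, and 0 otherwise. Couple it with $Y_e$ so that $Y_e=1$ implies $X_e=1$. This is a $\rho$-coupling of type (ii), its density on $(0,1)$ is at least $\omega$, and $\mathbb 1[X>0]$ has law $P_w$.

Let $Q=\Phi_dh$ and $Q_k=\Phi_dj_k$. By linearity, the signed sum of the $Q_k(y)$ along every $s$–$t$ path is $Q(y)$. If $f(y)=1$, some such path is live. Hence for all $y$,

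$$1-f\ \ge\ 2Q-Q^2-2\sum_ky_{e(k)}|Q_k|.$$

By (5), $|\bar j_k|\le\kappa$ on the event $Y_{e(k)}=1$. As in Step 2, the average of $y_{e(k)}|Q_k|$ over $\mathcal Z$ is at most $3\kappa$. Averaging and using (6), we obtain

$$1-\widehat P_{\theta w}(f)\ge\mathbb Eh-7n\kappa\ge1-P_w(f)-8n\kappa .$$

This proves (4). □

**Remark.** The switching network, the currents and the polynomials appear only in the analysis. An algorithm simply evaluates $f$ on each scenario.

### 5.2 Embedding Based Seed Selection

#### 5.2.1 Algorithm Design

Let $f_{S,v}$ indicate $v\in R_S(y)$. If it is constant, the scenarios evaluate it exactly. Otherwise it has a switching network, as follows.

On a symmetric network, merge $S$ into the terminal $s$ and let $t=v$. The size is at most $N^2$, and we set $n=16N^2$.

On a directed network, use Savitch's recursion [28]. A path of length at most $2r$ exists exactly when, for some midpoint, two paths of length at most $r$ exist. This gives a monotone formula with at most $N(2N)^{\lceil\log_2N\rceil}$ leaves. Implementing AND by series composition and OR by parallel composition turns it into a switching network. We set $n=16N^2(2N)^{\lceil\log_2N\rceil}$.

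> **Algorithm 1. Sampling-Free Seed Selection**
>
> **Input:** network $G$, probabilities $w$, budget $K$, discount factor $\theta$.
>
> **Output:** seed set $S$.
>
> 1. Construct a list $\mathcal Z$ as in Theorem 2, with parameters $n$, $\theta$ and $\nu=\theta w_{\min}$.
> 2. For each user $v$ and each $z\in\mathcal Z$, compute $R_{\{v\}}(y^{\theta w}(z))$.
> 3. Define $\widehat\sigma(S)=|\mathcal Z|^{-1}\sum_{z\in\mathcal Z}|R_S(y^{\theta w}(z))|$, and set $S=\emptyset$.
> 4. Repeat $K$ times: add a user $v\notin S$ maximizing $\widehat\sigma(S\cup\{v\})$.
> 5. Return $S$.

#### 5.2.2 Performance Analysis

**Theorem 3.** *Algorithm 1 is deterministic and returns $K$ seeds with*

$$\sigma_w(S)\ge(1-1/\mathrm e)\,\mathrm{OPT}(\theta^2w).$$

*With $\xi=\xi(N,\theta,w_{\min})$, it runs in time $N^{O(\xi)}$ on symmetric networks and $N^{O(\xi\log N)}$ on directed networks.*

*In particular, on symmetric networks with $w_{\min}\ge1/\mathrm{polylog}\,N$, the time is $N^{O(\log\log N)}$ for every fixed $\theta$. On these networks it is polynomial for $\theta=(\log N)^{-c}$, for every fixed $c>0$.*

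**Proof.** For both choices of $n$, (1) gives $\xi(n,\theta,\theta w_{\min})=O(\xi)$. Thus $|\mathcal Z|=n^{O(\xi)}$, and every step takes time polynomial in $N|\mathcal Z|$.

Apply (3) at $\theta w$ and (4) at $w$ to each $f_{S,v}$, and sum over $v$. For all $S$ simultaneously,

$$\sigma_{\theta^2w}(S)-\tfrac1{16}\le\widehat\sigma(S)\le\sigma_w(S)+\tfrac1{16}.\tag{9}$$

The function $\widehat\sigma$ is an average of coverage functions. Let $M\ge K$ be its maximum over sets of size $K$. By [29], greedy selection achieves at least $(1-(1-1/K)^K)M$. Moreover,

$$(1-1/K)^K\le\mathrm e^{-1-1/(2K)}\le\frac1{\mathrm e}-\frac1{8K}.$$

So the output satisfies $\widehat\sigma(S)\ge(1-1/\mathrm e)M+1/8$. By (9), $M\ge\mathrm{OPT}(\theta^2w)-1/16$ and $\sigma_w(S)\ge\widehat\sigma(S)-1/16$. These three inequalities prove the guarantee. □

The discount matters only where the optimum is very sensitive to the overall strength of diffusion. The next corollary bounds how often this occurs.

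**Corollary 1.** *Fix $G,w,K,\theta$, and let $\varepsilon\in(0,1)$ and $\tau\in(0,1]$. There is a set of measure at most $(1-\theta^2)\ln(\mathrm e/\tau)/\varepsilon$ with the following property. For every $\beta\in(0,1]$ outside this set with $\mathrm{OPT}(\beta w)\ge\tau N$, Algorithm 1 on input $\beta w$ achieves*

$$\sigma_{\beta w}(S)\ge(1-1/\mathrm e-\varepsilon)\,\mathrm{OPT}(\beta w).$$

*The condition on the optimum always holds for $\tau=K/N$.*

**Proof.** The function $u(\beta)=\ln\max\{1,\ \mathrm e\cdot\mathrm{OPT}(\beta w)/(\tau N)\}$ is nondecreasing, with values in $[0,\ln(\mathrm e/\tau)]$. Hence

$$\int_0^1\big(u(\beta)-u(\theta^2\beta)\big)d\beta\le\int_{\theta^2}^1u(\beta)\,d\beta\le(1-\theta^2)\ln(\mathrm e/\tau).$$

By Markov's inequality, $u(\beta)-u(\theta^2\beta)\le\varepsilon$ outside a set of the stated measure. If also $\mathrm{OPT}(\beta w)\ge\tau N$, then $u(\beta)\ge1$, so $u(\theta^2\beta)>0$. It follows that $\mathrm{OPT}(\theta^2\beta w)\ge\mathrm e^{-\varepsilon}\,\mathrm{OPT}(\beta w)$. Now apply Theorem 3. □

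### 5.3 Locating the Percolation Threshold

Let $G$ be a connected undirected graph with maximum degree $\Delta$, and let $J$ be an integer with $2+\log_2N\le J\le N$. Keep each edge independently with probability $p$. Let $F(p)$ be the probability that some component has at least $J$ users, and define $p_c$ by $F(p_c)=1/2$. Taking $J$ proportional to $N$ gives the giant-component threshold.

**Corollary 2.** *For such $G$ and $J$, and $\eta\in(0,1/2]$, the threshold $p_c$ can be approximated deterministically within a factor $1\pm\eta$ in time*

$$(N/\eta)^{O\left(\eta^{-1}\log(\Delta\eta^{-1}\log N)\right)}.$$

**Proof.** Let $f$ indicate the event defining $F$. It says that some user is connected to at least $J-1$ others. Threshold functions have monotone formulas of polynomial size [30], so $f$ has a switching network of size $N^{O(1)}$.

A tree on $J$ vertices is described by a walk of length $2(J-1)$. Hence $F(p)\le N(\Delta^2p)^{J-1}$, which gives $p_c\ge1/(2\Delta^2)$.

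The Poincaré inequality and the Margulis–Russo formula give $F(1-F)\le p(1-p)F'$ [31]. Therefore $F/(p(1-F))$ is nondecreasing on $(0,1)$. With $\theta=1-\eta$, this implies

$$F(p)\le\tfrac12-\tfrac\eta4\quad\text{for }p\le\theta p_c,\qquad F(p)\ge\tfrac12+\tfrac\eta4\quad\text{for }p\ge p_c/\theta.$$

Use Theorem 2 with $\nu=\theta^3/(2\Delta^2)$ and a size bound $n=(N/\eta)^{O(1)}$ exceeding $4/\eta$. Evaluate $\widehat P_p(f)$ at $p=\theta,\theta^2,\dots$, and return the first value $\hat p$ at which it is below $1/2$.

Some tested value lies in $(\theta^3p_c,\theta^2p_c]$ unless the search has already stopped, and by (4) it stops there. By (3), it cannot stop at any $p\ge p_c/\theta^2$. Thus $\theta^3p_c<\hat p<p_c/\theta^2$. Running this procedure with $\eta/4$ in place of $\eta$ proves the claim. □

## 6 Limits of the Embedding

For $\theta=1-\eta$, Theorem 2 requires $\ln(1/\delta)$ to grow roughly as $1/\eta$. We show that this is necessary for a theorem that covers all small-bias lists. The construction adapts the iterated Tribes function of Dachman-Soled *et al.* [32].

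**Proposition 1.** *Along a sequence $\eta\to0$, there are series-parallel graphs with $\log N=O(\log^2(1/\eta))$ and $\delta$-biased lists with $\ln(1/\delta)\ge\eta^{-1+o(1)}$ for which the following holds. With $\theta=1-\eta$ and $w\equiv1/(2\theta)$, the indicator $f$ of connection between the terminals satisfies*

$$\widehat P_{\theta w}(f)=1-o(1),\qquad P_w(f)\le\tfrac12+o(1).$$

**Proof.** Write true as $+1$ and false as $-1$. Let $T$ be the Tribes function, an OR of about $2^b\ln2$ disjoint ANDs of $b$ inputs. By [32], there is a function $\zeta$ with values in $[-1,1]$ such that $\mathbb E|T-\zeta|=O(2^{-b/3})$ and all Fourier coefficients of $\zeta$ of degree at most $d=\Omega(b/\log b)$ vanish.

Take $b$ large and put $\eta=2^{-b/4}$. Let $D$ be the largest integer with $(5b)^D\eta\le1/(4b)$. Let $F_r$ be the $r$-fold composition of $T$ on disjoint inputs. Then $F_D$ is the connection event of a series-parallel graph with $\log N=O(b^2)$.

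Define $\widetilde F_r$ by replacing each copy of $T$ with an independent random gate whose $\pm1$ output has mean $\zeta$. On uniform inputs $x$, every gate has uniform inputs and a uniform output.

Let $x'$ be either $x$ or a sample of $P_w$ coupled coordinatewise with $x$. Put $\varepsilon_r=\Pr[\widetilde F_r(x)\ne F_r(x')]$, so that $\varepsilon_0\le\eta$. If $T$ differs on two input vectors, then some AND contains a disagreeing input, while each of its other inputs is true in at least one vector. So, as long as $\varepsilon_r\le1/(4b)$,

$$\varepsilon_{r+1}\le\eta+b2^b\varepsilon_r\left(\tfrac12+\varepsilon_r\right)^{b-1}\le\eta+4b\,\varepsilon_r .$$

By induction, $\varepsilon_D\le(5b)^D\eta=o(1)$. Hence $P_w(f)\le1/2+o(1)$. Also, $f$ holds with probability $1-o(1)$ under the law $\mu$ of $x$ conditioned on $\widetilde F_D=1$.

The density of $\mu$ is $1+\zeta_D$, where $\zeta_r$ is the $r$-fold composition of the multilinear extension of $\zeta$. Let $\delta_r$ be the largest absolute Fourier coefficient of $\zeta_r$. Every input of $T$ has influence at most $2^{1-b}$, so $\delta_1\le2^{1-b}+\eta\le1/\mathrm e$.

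Since $\zeta_r$ has mean zero, each nonzero coefficient of $\zeta_{r+1}$ is a coefficient of $\zeta$ times at least $d+1$ coefficients of $\zeta_r$. Thus $\delta_{r+1}\le\delta_r^{d+1}$, and

$$\ln(1/\delta_D)\ge(d+1)^{D-1}\ge(5b)^{(D-1)(1-o(1))}=\eta^{-1+o(1)}.$$

At probability $\theta w_e=1/2$, a scenario depends only on the leading digits of the $z_e$. Choose these digits so that the scenario has law $\mu$, and choose the other digits uniformly and independently. A sufficiently close rational approximation of this law is the required list, with $\delta=2\delta_D$. □

## 7 Conclusion

On symmetric networks whose nonzero probabilities are at least $1/\mathrm{polylog}\,N$, an explicit list of almost polynomially many scenarios can replace random sampling in IM, at the price of any fixed discount. The same construction locates the giant-component threshold of every connected graph of polylogarithmic degree. Neither result assumes tree-likeness or expansion.

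These are asymptotic guarantees, and we do not claim practical speed. We have not obtained polynomial time for a fixed discount, nor almost polynomial time for directed networks or very small probabilities. Proposition 1 shows that small bias at the level used here cannot remove the discount on every instance.
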